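# Offline Inverse Reinforcement Learning with an Objective Gap Linear in the Score-Matching Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline Inverse Reinforcement Learning (IRL) optimizes a surrogate objective computed from model rollouts. Zhao et al. bound its distance from the true objective by the total variation error of the model, and hence by the square root of the score-matching error of a diffusion model. Both bounds are vacuous for diffusion models of deterministic dynamics. For smooth accessible systems, which may be unstable, we prove that the gap is $O(H\varepsilon^2+v\sqrt H\varepsilon+\sqrt H\sigma^2)$, apart from the conservative penalty. Here $H$ is the effective horizon, $v$ is the spread of the true transitions, and $\varepsilon$ is the Hellinger error of the model against the true kernel blurred at scale $\sigma$. The model is an arbitrary measurable kernel, and its error is measured only under the true occupancy. All three terms are sharp. On bounded domains the last term improves to $H^\eta\sigma^2$ for every $\eta>0$. For deterministic dynamics, the gap is therefore linear in both the score-matching error and the early-stopping time.

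## 1 Introduction

Offline IRL infers a reward and a policy from a fixed set of demonstrations. Inverse soft Q-learning [2] expresses this task as an optimization over one Q-function, but its objective involves the occupancy of the learner's policy, which cannot be sampled offline. Zhao et al. [1] estimate this occupancy with a diffusion model $\hat P$ of the dynamics $P$. Their main result, Theorem 3.4, bounds the resulting objective gap by $O(H)\,\mathbb E\|P-\hat P\|_1$ plus penalty terms, where $H=1/(1-\gamma)$. Their Corollary 3.6 turns this into $O(H)(C_1\sqrt{\bar U}+C_2)$, where $\bar U$ is the mean squared score error.

This guarantee has two limitations. First, when $P$ is deterministic and $\hat P$ has a density, $\|P-\hat P\|_1=2$ however accurate the model is, and $C_2$ is infinite. The sharper Hellinger and KL analyses [5, 6] meet the same obstacle. Wasserstein analyses avoid it by assuming contraction or a Lipschitz value function [6, 9, 10]. Second, a square-root dependence on the score error is wasteful when the transitions are nearly deterministic. Appendix A reviews these results.

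We address both limitations by comparing the model with the blurred kernel that an early-stopped diffusion targets. We show that the blur affects the objective only at second order. For deterministic dynamics, the same is true of the model's deviation from the blurred kernel. This requires smoothness of $Q$, and smoothness and accessibility of the true system, which [1] does not assume. Nothing is assumed about the learned model.

Our contributions are the following. (1) We prove a second-order bound on the objective gap, without any stability or mixing condition. (Sec. 3.1) (2) For deterministic dynamics, we deduce a bound linear in the score-matching error, and a bound linear in the prediction error of any model whose rollouts are suitably noised. (Sec. 3.2, 3.3) (3) We match every term of the general bound from below, and show that accessibility and rollout noise cannot be dropped. (Sec. 4)

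## 2 Preliminary

The state space is $\mathbb R^d$ and the action space is $\mathcal A=[-1,1]^m$. The kernel $P(\cdot|s,a)$ is the law of $f(s,a,\omega)$, where $f$ is measurable and $\omega$ is drawn independently at each step. Its *spread* is

$$v=\min\Big\{1,\ \sup_{s,a,\omega,\omega'}|f(s,a,\omega)-f(s,a,\omega')|\Big\}.$$

Deterministic dynamics have $v=0$. We write $\mu(\phi)$ or $\mu\phi$ for $\int\phi\,d\mu$.

Let $p_0$ be the initial law and let $\tau$ be an independent time with $\Pr(\tau\ge t)=\gamma^t$. An *episode* is $(s_t,a_t)_{t\le\tau}$. The occupancy $\rho$ is the law of $(s_\tau,a_\tau)$, so $\mathbb E\sum_{t\le\tau}u(s_t,a_t)=H\rho(u)$. Hats denote the same objects under a model $\hat P$.

### 2.1 Conservative inverse soft Q-learning

Given $Q$ and a temperature $\alpha>0$, set

$$V(s)=\alpha\log\int_{\mathcal A}e^{Q(s,a)/\alpha}da,\qquad \pi=e^{(Q-V)/\alpha},\qquad r=Q-\gamma PV,\qquad \hat r=Q-\gamma\hat PV.$$

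All occupancies refer to this policy. With expert occupancy $\rho_E$, causal entropy $\mathcal H(\pi)$, regularizer $\zeta$ and penalty $U\le0$, the true and model-based objectives of [1] are

$$\mathcal J(Q)=\rho_E(r)-\rho(r)-\alpha\mathcal H(\pi)-\rho(\zeta(r)),$$

$$\mathcal J_M(Q)=\rho_E(r)-\hat\rho(\hat r-U)-\alpha\mathcal H(\pi)-\hat\rho(\zeta(\hat r-U)).$$

As in [1, Lemma 3.2], the entropy term is common to both. The objective gap is $\Delta\mathcal J=\mathcal J-\mathcal J_M$.

### 2.2 Model error

Let $D(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ be the squared Hellinger distance. It is jointly convex and is at most both $\|\mu-\nu\|_1$ and $\mathrm{KL}(\mu\|\nu)$. For $\sigma\ge0$, define

$$P_\sigma(\cdot|s,a)=P(\cdot|s,a)*\mathcal N(0,\sigma^2I),\qquad \varepsilon^2=\mathbb E_{(s,a)\sim\rho}\,D\big(P_\sigma(\cdot|s,a),\hat P(\cdot|s,a)\big).$$

### 2.3 Diffusion models

Start $dX_t=-X_t\,dt+\sqrt2\,dB_t$ from $P(\cdot|s,a)$, and let $p_t(\cdot|s,a)$ be its density. Fix $0<t_0\le1\le T$. Let $\varsigma(x,s,a,t)$ be a score network which, for each $(s,a)$, is Lipschitz and of linear growth in $x$, uniformly over $t\in[t_0,T]$. The sampler runs

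$$dY_t=\big(Y_t+2\varsigma(Y_t,s,a,T-t)\big)dt+\sqrt2\,dB_t,\qquad Y_0\sim\mathcal N(0,I),\tag{1}$$

and returns $e^{t_0}Y_{T-t_0}$. Its score-matching error is

$$U_\varsigma(s,a)=\int_{t_0}^T\mathbb E\,|\varsigma(X_t,s,a,t)-\nabla\log p_t(X_t|s,a)|^2\,dt.$$

This is the theoretical residual of [1] with a constant weight, restricted to the times the sampler uses.

## 3 Method

We first bound the gap for a general kernel $\hat P$, and then specialize to diffusion models and to predictors trained by regression.

### 3.1 A second-order bound on the objective gap

The flow equation gives $\rho(r)=\rho(Q-V)+(1-\gamma)p_0(V)$, and the analogous identity for $\hat\rho(\hat r)$. Hence

$$\Delta\mathcal J=(\hat\rho-\rho)(g)-\hat\rho(U)+\hat\rho\big(\zeta(\hat r-U)-\zeta(r)\big),\qquad g=Q-V+\zeta(r).\tag{2}$$

We control these terms under two assumptions.

**Assumption 3.1.** $Q$ is $C^2$, and $Q$ and its first two derivatives are bounded. The penalty $U$ is bounded. The function $\zeta$ is $L_\zeta$-Lipschitz on an interval containing the values of $r$ and $\hat r-U$.

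**Assumption 3.2.** There are a closed convex set $\mathcal X\subseteq\mathbb R^d$ and a radius $\bar w>0$ with the following properties.

(i) *Smoothness.* If $s\in\mathcal X$ and $|w|\le\bar w$, then $f(s,a,\omega)+w\in\mathcal X$. On $\mathcal X\times\mathcal A$, the map $f$ is $C^3$ in $(s,a)$. Its derivatives of orders one to three and the matrix $(\partial_sf)^{-1}$ are bounded there, uniformly in $\omega$.

(ii) *Accessibility.* There are $k_0\in\mathbb N$ and $c_0,C_0>0$ such that the following holds. Fix any $s_0\in\mathcal X$, any $\omega_j$ and any $|w_j|\le\bar w$. Let $F(\mathbf a)=s_{k_0}$, where $s_{j+1}=f(s_j,a_j,\omega_j)+w_j$. Then, for all $u>0$,

$$\mathrm{Leb}\{\mathbf a\in\mathcal A^{k_0}:\lambda_{\min}(\partial_{\mathbf a}F\,\partial_{\mathbf a}F^\top)\le u\}\le C_0u^{c_0}.$$

(iii) *Smooth start.* The law $p_0$ is that of $\iota(z)$, where $z\in\mathbb R^d$ has a $C^2$ log-density with bounded first and second derivatives. The map $\iota:\mathbb R^d\to\mathcal X$ is $C^3$ with bounded derivatives of orders one to three, and $\|(\partial\iota(z))^{-1}\|$ has all moments.

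Condition (iii) holds when $z$ has independent logistic coordinates and $\iota$ is the identity. It also holds when $\iota$ applies $z\mapsto z/\sqrt{1+z^2}$ to each coordinate. We call the resulting compactly supported law, and its invertible affine images, *bump laws*. For analytic systems, condition (ii) follows from ordinary accessibility.

**Proposition 3.3.** *Let $\mathcal X$ be compact and convex. Let $f$ be deterministic and real-analytic near $\mathcal X\times\mathcal A$, with $f(\mathcal X\times\mathcal A)\subset\operatorname{int}\mathcal X$ and $\det\partial_sf\ne0$. If the set of states reachable from each $x\in\mathcal X$ has positive Lebesgue measure, then (i) and (ii) hold.*

See Appendix B.1 for the proof. An example is $f(x,y,a)=(y,\ \lambda\sin y-x/2+a)$ on the box $|x|\le3M/2$, $|y|\le M$, where $\lambda>0$ and $M>4(\lambda+1)$. This system is underactuated, and its Lipschitz constant can be arbitrarily large.

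**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold. Take $\eta=1/2$ or, if $\mathcal X$ is bounded, any $\eta\in(0,1/2]$. For every Markov kernel $\hat P$ and every $\sigma\ge0$,*

$$|\Delta\mathcal J|\le C\big(H\varepsilon^2+v\sqrt H\,\varepsilon+H^\eta\sigma^2\big)+2(1+L_\zeta)\,\rho(|U|).\tag{3}$$

*The constant $C$ depends only on $d,m,\alpha,\eta$, the bounds in the assumptions and, when $\eta<1/2$, the diameter of $\mathcal X$. It does not depend on $\gamma$, $\sigma$ or $\hat P$.*

Appendices B.2–B.6 contain the proof. For deterministic dynamics, $\sigma=0$ recovers the total variation bound of [1] up to constants, because then $\varepsilon^2\le\rho(\|P-\hat P\|_1)$. Positive $\sigma$ keeps the bound informative when $P$ and $\hat P$ are mutually singular. The model error and the penalty are both evaluated under the true occupancy alone.

### 3.2 Score-based dynamics

With an exact score and initialization, sampler (1) outputs $P_\sigma$ with $\sigma^2=e^{2t_0}-1$. The score error therefore controls the quantity $\varepsilon$ in Theorem 3.4.

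**Corollary 3.5.** *In the setting of Theorem 3.4, let $\hat P$ be given by (1), and suppose $|U|\le|\xi|U_\varsigma$. Put $\bar U=\rho(U_\varsigma)+e^{-2T}\big(d+\mathbb E_{\rho,P}|s'|^2\big)$. Then*

$$|\Delta\mathcal J|\le C\big(H\bar U+v\sqrt{H\bar U}+H^\eta t_0\big)+2(1+L_\zeta)|\xi|\bar U.$$

This is proved in Appendix B.7. For deterministic dynamics, $H\bar U+H^\eta t_0$ takes the place of $H(C_1\sqrt{\bar U}+C_2)$. Our corollary concerns the stochastic sampler. The corollary in [1] is stated for the probability flow ODE, although the convergence theorem it invokes [14, Theorem 2] concerns stochastic sampling. The next result covers any sampler.

### 3.3 Arbitrary predictors

**Corollary 3.6.** *In the setting of Theorem 3.4, let $v=0$ and $e_2>0$. Let $\tilde P$ be any kernel with prediction error at most $e_2$, meaning*

$$\mathbb E_{(s,a)\sim\rho,\ s'\sim\tilde P(\cdot|s,a)}|s'-f(s,a)|^2\le e_2^2.$$

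*Use $\hat P=\tilde P*\mathcal N(0,\sigma^2I)$ with $\sigma^2=H^{(1-\eta)/2}e_2$. Then*

$$|\Delta\mathcal J|\le CH^{(1+\eta)/2}e_2+2(1+L_\zeta)\rho(|U|).$$

This is also proved in Appendix B.7. The quadratic dependence on $\varepsilon$ in (3) is what gives the linear rate. A bound of first order in $\varepsilon$ would give $e_2/\sigma+\sigma^2$, whose minimum has order $e_2^{2/3}$.

## 4 Lower bounds

We consider four questions. (a) Are the three terms of (3) necessary? (b) Can another use of the predictor improve on Corollary 3.6? (c) Is the added noise needed? (d) Is accessibility needed?

All instances below have $\alpha=1$, $U=0$ and $\zeta(r)=r^2$. The constants $c,C>0$ are absolute. Both assumptions hold with absolute constants, except for accessibility in (d).

**Theorem 4.1.**

*(a) Let $H\ge C$, $v\in[0,1]$ and $\sqrt H(\varepsilon_0+\sigma^2)\le c$. Some instance with spread $v$ and $\varepsilon\le\varepsilon_0$ has*

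$$|\Delta\mathcal J|\ge c\big(H\varepsilon_0^2+v\sqrt H\varepsilon_0+\sqrt H\sigma^2\big).$$

*(b) Let $H\ge C$ and $1/H\le e_2\le c/\sqrt H$. There are two deterministic systems with bounded $\mathcal X$ and the same $Q$ and $p_0$, and one predictor with error at most $e_2$ in both, such that every kernel $\hat P$ has $|\Delta\mathcal J|\ge c\sqrt He_2$ in one of them.*

*(c) For $H\ge2$ and every $e_2>0$, some predictor with error at most $e_2$ has $|\Delta\mathcal J|\ge c$ when used without added noise.*

*(d) For $H\ge2$ and $0<\sigma\le1$, the system $f(s,a)=s/2$ admits a model with $\varepsilon=0$ and $|\Delta\mathcal J|\ge c\sigma^{2/H}$.*

Appendix B.8 gives the constructions. By (a), Theorem 3.4 with $\eta=1/2$ is sharp up to constants in this range. By (b), Corollary 3.6 is optimal on bounded domains up to an arbitrarily small power of $H$.

## 5 Conclusion

For smooth accessible systems, we have determined the worst-case order of the unpenalized objective gap in the horizon, the model error, the blur and the transition spread. The square-root dependence on the score error is weighted by the spread, and it disappears for deterministic dynamics.

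The analysis does not cover nonsmooth contact dynamics. Its constants are not explicit and may grow quickly with the dimension and with $1/\eta$. We do not know whether $H^\eta$ can be removed on bounded domains. On unbounded domains, our bounds place the best horizon exponent in Corollary 3.6 between $1/2$ and $3/4$.

## A Related work.

**Simulation lemmas.** The bound of [1] rests on the simulation lemma [3], whose optimal total variation form is given in [4]. The closest second-order result is that of Wang et al. [5], who obtain variance-dependent bounds and fast rates for deterministic transitions. We use the same mean-to-variance principle. They measure Hellinger error against the true kernel, and this error is maximal for a continuous model of a deterministic system. The KL guarantee of Dann et al. [6] has a square-root dependence. Chen et al. [7] analyze diffusion dynamics models in total variation, assuming a bounded conditional density.

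**Continuous dynamics.** Jiang [8] points out that a small regression error need not give a small total variation error. Bounds in a state metric use discounted contraction [9, 10] or a Lipschitz value function [6]. Without contraction, values may be only Hölder continuous [11]. Noise injection has been used to control compounding error in imitation learning [11–13], and we borrow that idea for model rollouts.

**Techniques.** Lemma B.3 uses a finite-dimensional form of Malliavin integration by parts [16]. The link between accessibility and smoothing is classical [17, Ch. 7]. Lemma B.2 is a truncated form of Hellinger subadditivity; see [19]. The bounded-domain part of Lemma B.4 is a continuous-state counterpart of the mixing-free perturbation bounds for finite chains in [18].

## B Theoretic proofs.

The constants $c,C>0$ may change between lines and have the dependence allowed in the statement being proved.

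### B.1 Proof of Proposition 3.3

Condition (i) follows from compactness once $\bar w$ is small. By Sard's theorem, every $x$ admits an action sequence at which the undisturbed endpoint map has rank $d$. Full rank persists near $x$. It also persists when steps are appended, because $\partial_sf$ is invertible. Compactness gives one length $k_0$ for all $x$.

Let $G(x,w,\mathbf a)=\det(\partial_{\mathbf a}F\,\partial_{\mathbf a}F^\top)$. For each $x$, the analytic function $G(x,0,\cdot)$ is not identically zero on the cube. So at each $(x,0,\mathbf a)$, some directional derivative in $\mathbf a$, of some order $j\ge0$, is nonzero. It stays bounded away from zero on a convex product neighborhood.

We use the sublevel estimate [21]: if $j\ge1$ and $|\phi^{(j)}|\ge c$ on an interval, then the set $\{|\phi|\le u\}$ in that interval has length at most $C_j(u/c)^{1/j}$. By Fubini, for each $(x,w)$, the set $\{\mathbf a:G\le u\}$ has measure $O(u^{1/j})$ in the neighborhood. If $j=0$, this set is empty for small $u$.

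After shrinking $\bar w$, finitely many such neighborhoods cover all $(x,w,\mathbf a)$. Since $G\le C\lambda_{\min}$, condition (ii) follows. □

### B.2 Hellinger inequalities

**Lemma B.1.** *For $0\le\phi\le1$ and $D=D(\mu,\nu)$,*

$$\nu\phi\le2\mu\phi+2D,\tag{4}$$

$$|\nu\phi-\mu\phi|\le2\sqrt{D\operatorname{Var}_\mu\phi}+D,\tag{5}$$

$$|\nu\phi-\mu\phi|^2\le4D\,(\operatorname{Var}_\mu\phi+\operatorname{Var}_\nu\phi)\quad\text{if }D\le1/2.\tag{6}$$

*Proof.* Identify the measures with densities and put $\delta=\sqrt\nu-\sqrt\mu$. Then $\nu\le2\mu+2\delta^2$ gives (4). Integrating $\phi-\mu\phi$ against $\nu-\mu=2\sqrt\mu\,\delta+\delta^2$ gives (5).

For (6), let $\Delta=\nu\phi-\mu\phi$ and center $\phi$ at the midpoint of its two means. Cauchy–Schwarz gives $\Delta^2\le2D(\operatorname{Var}_\mu\phi+\operatorname{Var}_\nu\phi+\Delta^2/2)$. Rearrange. □

**Lemma B.2.** *Let $\mathbb P,\mathbb P'$ be laws of a sequence $(X_t)_{t\ge0}$, and let $D_t$ be the squared Hellinger distance between their conditional laws of $X_t$ given $X_{<t}$. Then*

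$$D(\mathbb P,\mathbb P')\le14\,\mathbb E_{\mathbb P}\min\Big\{1,\sum_tD_t\Big\}.$$

*Proof.* Call the expectation $b$. Let $Z_t^2$ be the density of the absolutely continuous part of $\mathbb P'$ with respect to $\mathbb P$ on $X_{<t}$. Under $\mathbb P$, $Z_t^2$ is a supermartingale, $Z_0=1$, and $\mathbb E[Z_{t+1}|X_{<t}]=Z_t(1-D_t/2)$.

Let $\kappa$ be the first $t$ with $Z_t>2$ or $\sum_{i\le t}D_i>1$, capped at $n$. Then

$$1-\mathbb EZ_\kappa=\tfrac12\mathbb E\sum_{t<\kappa}Z_tD_t\le b,\qquad \mathbb E(Z_\kappa-1)^2\le2b.$$

Since $z\le2(z-1)^2$ for $z\ge2$,

$$\mathbb EZ_\kappa-\mathbb EZ_n\le\mathbb E[Z_\kappa;\kappa<n]\le2\mathbb E(Z_\kappa-1)^2+2\mathbb P\Big(\sum_tD_t>1\Big)\le6b.$$

The distance between the laws of $X_{<n}$ is therefore $2(1-\mathbb EZ_n)\le14b$. Let $n\to\infty$. □

Finite episodes are covered by padding them with a cemetery symbol.

### B.3 Smoothing by the policy

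Let $\sigma\le1$. Let $R(\cdot|s,a)$ be the law of $f(s,a,\omega)+w$, where $w\sim\mathcal N(0,\sigma^2I)$ is conditioned on $|w|\le\bar w$. Under $R$, the state stays in $\mathcal X$. For every fixed $n\ge1$, Gaussian tail bounds give

$$\mathbb E|w|^n\le C_n\sigma^n,\qquad D\big(R(\cdot|s,a),P_\sigma(\cdot|s,a)\big)\le C_n\sigma^n.\tag{7}$$

Write $\mathbb E^R$ and $\rho^R$ for expectation and occupancy under $(\pi,R)$. Given a block length $k$, let $A_x$ and $B_x$ be the laws of $s_k$ from $s_0=x$ under $P$ and $R$ respectively. For $0\le j<k$, let $\mu_j$ and $\nu_j$ be the corresponding laws of $s_j$ from $p_0$.

**Lemma B.3.** *Fix $q\ge4$ and let $p=q/(q-2)$. There are $k$ and $C$ such that, for all measurable $|\phi|\le1$ and all $x,x'\in\mathcal X$ at distance $\delta$,*

$$|A_x\phi-A_{x'}\phi|\le C\delta\big(\|\phi\|_{L^p(A_x)}+\delta^{q-2}\big),\tag{8}$$

*and likewise for $B$. If $(\mu,\nu)$ is $(A_x,B_x)$ or $(\mu_j,\nu_j)$, then*

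$$|\nu\phi-\mu\phi|\le C\sigma^2\big(\|\phi\|_{L^p(\mu)}+\sigma^{q-2}\big).\tag{9}$$

*Consequently,*

$$D(B_x,B_{x'})\le C\delta^2,\qquad D(\mu,\nu)\le C\sigma^4.\tag{10}$$

*Proof.* **Coordinates.** Fix $x$, the variables $\omega_j$ and the disturbances $w=(w_0,\dots,w_{k-1})$. Write $a_j=\tanh z_j$ coordinatewise. The endpoint $F=s_k$ is a function of $z=(z_j)$, whose density is

$$e^{\ell(z)}=\prod_j\Big(\pi(a_j|s_j)\prod_i(1-a_{j,i}^2)\Big).$$

In the variables $(x,w,z)$, the derivatives of $F$ of orders one to three are bounded, as are those of $\ell$ of orders one and two. Put $\Gamma=\partial_zF\,\partial_zF^\top$ and $\Lambda=1+\operatorname{tr}\Gamma^{-1}$.

**Inverse moments.** Take $k=nk_0$ and split time into $n$ blocks. Let $\Gamma_b$ be the Gramian of the endpoint of block $b$ with respect to that block's $z$-variables. Given the past, the actions in the block have a bounded density.

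If $\lambda_{\min}(\Gamma_b)\le u$, then either some $(1-a_{j,i}^2)^2\le\sqrt u$, or the Gramian in Assumption 3.2(ii) has an eigenvalue at most $\sqrt u$. This has conditional probability at most $Cu^{c_1}$, where $c_1=\min\{1/4,c_0/2\}$.

The state Jacobians have bounded inverses, so $\lambda_{\min}(\Gamma)\ge c_n\max_b\lambda_{\min}(\Gamma_b)$. Hence $\Pr(\lambda_{\min}(\Gamma)\le u)\le C_nu^{nc_1}$. Choosing $nc_1>2q$ gives

$$\mathbb E\Lambda^{2q}\le C.\tag{11}$$

For $\mu_j$ and $\nu_j$, take $F=s_j$ and include the variable of Assumption 3.2(iii) in $z$. The same derivative bounds hold. Moreover $\lambda_{\min}(\Gamma)\ge c\lambda_{\min}(\partial\iota\,\partial\iota^\top)$, which again gives (11).

**Integration by parts.** Let $Y_i$ be the $i$th column of $\partial_zF^\top\Gamma^{-1}$. Then $|\nabla^lY_i|\le C\Lambda^{l+1}$ for $l\le2$. Define $I_iG=-\operatorname{div}(GY_i)-GY_i\cdot\nabla\ell$. For $\phi\in C_c^1$,

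$$\mathbb E[\partial_i\phi(F)\,G]=\mathbb E[\phi(F)\,I_iG],\tag{12}$$

provided $G$ is $C^1$ on $\{\Lambda<\infty\}$ with $G=O(\Lambda^2)$ and $\nabla G=O(\Lambda^3)$.

To see this, apply the divergence theorem to $\phi(F)GY_ie^\ell$ multiplied by $\chi(\Lambda/N)\chi(|z|/N)$, where $\chi$ is a smooth cutoff equal to one near zero. Since $|\nabla\Lambda|\le C\Lambda^2$, the gradient of this factor is $O(\Lambda)$ uniformly in $N$, and it tends to zero pointwise. All integrands are $O(\Lambda^4)e^\ell$, so (11) allows $N\to\infty$.

Now move $(x,w)$ along an admissible segment, with parameter $\theta$ and speed $\delta$. Let $m_\theta$ be the law of $F$, and let dots denote $\theta$-derivatives. Differentiating $\int\phi(F)e^\ell dz$ and applying (12) gives

$$\frac{d^l}{d\theta^l}m_\theta\phi=\mathbb E[\phi(F)\,\Xi_l]\qquad(\phi\in C_c^l,\ l=1,2),$$

where

$$\Xi_1=\dot\ell+\sum_iI_i\dot F_i,\qquad \Xi_2=\ddot\ell+\dot\ell^2+\sum_iI_i(\ddot F_i+2\dot\ell\dot F_i)+\sum_{i,j}I_iI_j(\dot F_i\dot F_j).$$

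We have $|\Xi_1|\le C\delta\Lambda^2$ and $|\Xi_2|\le C\delta^2\Lambda^4$. By (11), $\|\Xi_1\|_q\le C\delta$ and $\|\Xi_2\|_{q/2}\le C\delta^2$.

**Integration along the segment.** Let $\phi\in C_c^\infty$ with $|\phi|\le1$, and set $N_\theta=m_\theta|\phi|^p$. Hölder's inequality gives $|N'_\theta|\le C\delta N_\theta^{1-1/q}$. Thus $N_\theta^{1/q}\le N_0^{1/q}+C\delta$ for $|\theta|\le1$, and

$$\|\phi\|_{L^p(m_\theta)}\le C\big(\|\phi\|_{L^p(m_0)}+\delta^{q-2}\big).$$

The exponents $p$ and $q/2$ are conjugate, so

$$\Big|\frac{d^l}{d\theta^l}m_\theta\phi\Big|\le C\delta^l\big(\|\phi\|_{L^p(m_0)}+\delta^{q-2}\big).$$

For (8), use $l=1$ on the segment from $x$ to $x'$. For (9), use $l=2$ on the segment from $-w$ to $w$ to bound $\frac12(m_1+m_{-1})\phi-m_0\phi$. Then average over $\omega$ and $w$, using the symmetry of $w$, Jensen's inequality and (7). Each resulting inequality involves two measures, so it extends to measurable $\phi$ by approximation in $L^2$ of their sum.

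Finally, take $\phi=(d\nu-d\mu)/(d\nu+d\mu)$ and $\Delta=\nu\phi-\mu\phi$. Then $D(\mu,\nu)\le\Delta$ and $\|\phi\|_{L^p(\mu)}^2\le\Delta$. Inequality (9) gives $\Delta\le C\sigma^2\sqrt\Delta+C\sigma^4$, so $\Delta\le C\sigma^4$. The same argument with (8) proves the first bound in (10) when $\delta\le1$. For $\delta>1$ that bound is trivial. □

### B.4 The effect of blurring

Put $\beta=H^\eta\sigma^2$. From now on, use Lemma B.3 with $q=4(d+1)/\eta$. A bar over a function of $(s,a)$ denotes its average over $a\sim\pi(\cdot|s)$.

**Lemma B.4.** *If $\beta\le c$, then for all measurable $g$ with values in $[0,1]$ and all measurable $u\ge0$,*

$$|\rho^R(g)-\rho(g)|\le C\beta,\tag{13}$$

$$\mathbb E^R\min\Big\{1,\sum_{t\le\tau}u(s_t,a_t)\Big\}\le C\big(H\rho(u)+\beta^2\big).\tag{14}$$

*Proof.* We may assume $\sigma>0$. Let $\kappa$ be the first $t\le\tau$ with $\sum_{i\le t}\bar u(s_i)>1$, or infinity if there is none. The variable in (14) is at most $\mathbf 1\{\kappa<\infty\}+\sum_{t\le\tau,\,t<\kappa}u(s_t,a_t)$. The event $\{t\le\tau,\,t<\kappa\}$ is decided before $a_t$ is drawn, so we may replace $u$ by $\bar u$ in expectation. The left side of (14) is therefore at most

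$$2\sum_{j<k}\mathbb E^R\min\{1,S_j\},\qquad S_j=\sum_{t\le\tau,\ t\equiv j\ (\mathrm{mod}\ k)}\bar u(s_t).$$

Under the true dynamics, $\sum_j\mathbb ES_j=H\rho(u)$. So (14) will follow from

$$\mathbb E^R\min\{1,S_j\}\le C(\mathbb ES_j+\beta^2).\tag{15}$$

**The case $\eta=1/2$.** Consider the sequence $s_j,s_{j+k},\dots$ up to time $\tau$. Its expected length is at most $H$. By (10) and Lemma B.2, its laws under $P$ and $R$ satisfy $D\le CH\sigma^4=C\beta^2$. Now (4) gives (15).

The same argument without killing gives $D\le C(1+t)\sigma^4$ for the two laws of $s_t$. By convexity, $D(\rho,\rho^R)\le C\beta^2$, and (5) gives (13).

**The case of bounded $\mathcal X$.** Let $\psi_0,\psi_1\ge0$ be measurable functions on $\mathcal X$ with $\psi_1\le\gamma$ and $\psi_0+\psi_1\le1$. Let $G,G'$ be the unique bounded solutions of

$$G=\psi_0+\psi_1AG,\qquad G'=\psi_0+\psi_1BG'.$$

Both take values in $[0,1]$. We construct a concave function of $G$ that is almost a supersolution of the second equation.

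Fix $\vartheta\in(0,1]$ and let $L=\vartheta^{-2/q}$. For $|\phi|\le1$ and any probability measure,

$$\|\phi\|_p\le\|\phi\|_1^{1-2/q}\le L(\|\phi\|_1+\vartheta).$$

Thus (8) and (9) give a constant $C_1\ge1$ with

$$|A_x\phi-A_{x'}\phi|\le C_1L|x-x'|\,(A_x|\phi|+\vartheta)\quad\text{if }L|x-x'|^2\le1,\tag{16}$$

$$|B_x\phi-A_x\phi|\le C_1L\sigma^2(A_x|\phi|+\vartheta)\quad\text{if }L\sigma^2\le1.\tag{17}$$

Choose a $(4C_1L)^{-1}$-net $x_1,\dots,x_N$ in $\mathcal X$ with $N\le CL^d$, and put $\lambda=8C_1L\sigma^2$. By the choice of $q$,

$$\lambda N\le C\vartheta^{-\eta/2}\sigma^2.$$

Suppose $\lambda N\le1$. Set $M=AG$ and

$$\Phi(y)=y+\lambda\sum_{i=1}^N\min\{y,M(x_i)\}.$$

On $[0,1]$, this function is concave, has slopes in $[1,2]$, and satisfies $\Phi(0)=0$ and $\Phi(y)\le(1+\lambda N)y$.

Fix $x$ and let $b=A_x|G-M(x)|$. Applying (16) to $G-M(x)$ gives an index $i$ with $|M(x)-M(x_i)|\le(b+\vartheta)/4$. For this index,

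$$A_x|G-M(x_i)|-|M(x)-M(x_i)|\ge(b-\vartheta)/2.$$

Use $2\min\{y,y'\}=y+y'-|y-y'|$ for the $i$th term of $\Phi$, and Jensen's inequality for the others. This gives

$$A_x\Phi(G)\le\Phi(M(x))-\lambda(b-\vartheta)/4.$$

By (17), applied to $(\Phi(G)-\Phi(M(x)))/2$, replacing $A_x$ by $B_x$ adds at most $\lambda(b+\vartheta)/4$. The terms in $b$ cancel, leaving $B\Phi(G)\le\Phi(M)+\lambda\vartheta$. By the properties of $\Phi$,

$$\Phi(G)\ge\psi_0+\Phi(\psi_1M)\ge\psi_0+\psi_1\Phi(M)\ge\psi_0+\psi_1B\Phi(G)-\lambda\vartheta.$$

Subtract this from the equation for $G'$ and iterate, using $\psi_1\le\gamma$. We obtain

$$G'\le(1+\lambda N)G+H\lambda\vartheta.\tag{18}$$

For (13), take $\psi_0=(1-\gamma)\bar g$, $\psi_1=\gamma^k$ and $\vartheta=1/H$. Then $\lambda N\le C\beta\le1$, and

$$\rho(g)=\sum_{j<k}\gamma^j\mu_jG,\qquad \rho^R(g)=\sum_{j<k}\gamma^j\nu_jG'.$$

By (18) and (9), $\rho^R(g)\le\rho(g)+C\beta$. Replacing $g$ by $1-g$ gives the other direction.

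For (15), take $\psi_0=1-e^{-\bar u}$, $\psi_1=\gamma^ke^{-\bar u}$ and $\vartheta=\sigma^4/H$. Then $\lambda N\le CH^{\eta/2}\sigma^{2-2\eta}\le C\sqrt\beta\le1$, so $G'\le2G+\sigma^4$. By (4) and (10),

$$\mathbb E^R(1-e^{-S_j})=\gamma^j\nu_jG'\le4\gamma^j\mu_jG+C\sigma^4=4\,\mathbb E(1-e^{-S_j})+C\sigma^4.$$

Since $\frac12\min\{1,S\}\le1-e^{-S}\le S$, this proves (15). □

### B.5 Variance due to the transitions

**Lemma B.5.** *Let $g$ take values in $[0,1]$ and be $C$-Lipschitz on $\mathcal X\times\mathcal A$. For $s\in\mathbb R^d$, put $W(s)=\mathbb E^R[g(s_\tau,a_\tau)\mid s_0=s]$. Then*

$$\mathbb E^R\sum_{t<\tau}\operatorname{Var}_{R(\cdot|s_t,a_t)}W\le C(v+\sigma)^2.$$

*Proof.* Let $M_t=W(s_t)$ for $t\le\tau$, and $M_t=g(s_\tau,a_\tau)$ afterwards. Under $R$ this is a martingale in $[0,1]$, so its squared increments have total expectation at most one. The sum in the lemma is thus at most one, and we may assume that $v$ is below a small constant.

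Orthogonality of the increments also gives $\sum_t\mathbb E^R(M_{t+k}-M_t)^2\le k$. Set $y(x)=\gamma^k\operatorname{Var}_{B_x}W$. Restricting each square to the event $\tau\ge t+k$ yields

$$\mathbb E^R\sum_{t\le\tau}y(s_t)\le k.\tag{19}$$

Let $K$ be the one-step state kernel of $(\pi,R)$. Then

$$W=(1-\gamma)\sum_{t<k}\gamma^tK^t\bar g+\gamma^kBW.$$

The first term is $C/H$-Lipschitz on $\mathcal X$, because $f$, $\pi$ and $g$ are Lipschitz. For the second term use (6) and (10). For $x,x'\in\mathcal X$ with $|x-x'|\le c$, we get

$$|W(x)-W(x')|^2\le C|x-x'|^2\big(y(x)+y(x')+H^{-2}\big).\tag{20}$$

The function $y$ is continuous by (10). Hence $W$ is Lipschitz on $\mathcal X$, with $|\nabla W|^2\le C(y+H^{-2})$ almost everywhere.

By the Efron–Stein inequality, the variance of $W(f(s,a,\omega)+w)$ is at most its expected variance in $\omega$ plus its expected variance in $w$. Bound the first with (20) and two independent copies of $\omega$. For the second use the Brascamp–Lieb inequality [20]: the law $\mathcal N(0,\sigma^2I)$ conditioned on a ball satisfies $\operatorname{Var}\phi\le\sigma^2\mathbb E|\nabla\phi|^2$ for Lipschitz $\phi$. For $s\in\mathcal X$, this gives

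$$\operatorname{Var}_{R(\cdot|s,a)}W\le C(v^2+\sigma^2)\big(Ry(s,a)+H^{-2}\big).$$

Sum over $t<\tau$, and use (19) and $\mathbb E\tau\le H$. □

### B.6 Proof of Theorem 3.4

By (2), $|\Delta\mathcal J|\le C$, so we may assume $\beta\le c$. Define

$$h(s,a)=D\big(R(\cdot|s,a),\hat P(\cdot|s,a)\big),\qquad S_h=\sum_{t\le\tau}h(s_t,a_t),\qquad \mathcal E=\mathbb E^R\min\{1,S_h\}.$$

By (7) and the triangle inequality, $\rho(h)\le2\varepsilon^2+C\sigma^{2/\eta}$. Also $H\sigma^{2/\eta}=\beta^{1/\eta}\le\beta^2$. Thus (14) gives

$$\mathcal E\le C(H\varepsilon^2+\beta^2).\tag{21}$$

By Lemma B.2 and (4), every function $Z$ of the episode with values in $[0,1]$ satisfies

$$\hat{\mathbb E}Z\le2\mathbb E^RZ+28\mathcal E.\tag{22}$$

We bound the three terms of (2) in turn.

**The occupancy term.** The function $g$ in (2) has bounded oscillation and is Lipschitz on $\mathcal X\times\mathcal A$. Normalize it to take values in $[0,1]$, and let $W$ and $M_t$ be as in Lemma B.5. Put

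$$b_t=\mathbf 1\{t<\tau\}\,|(\hat P-R)W(s_t,a_t)|,\qquad S=\sum_tb_t,$$

and let $\kappa$ be the first $t$ with $\sum_{i\le t}b_i>1$.

Consider the episode that uses $\hat P$ for transitions $t<\kappa$ and $R$ from then on. It can be coupled to agree with the model episode on $\{S\le1\}$. Telescoping $M_t$ shows that its expected payoff $g(s_\tau,a_\tau)$ differs from $p_0(W)=\rho^R(g)$ by at most $\hat{\mathbb E}\sum_{t<\kappa}b_t$. Therefore

$$|\hat\rho(g)-\rho^R(g)|\le2\hat{\mathbb E}\min\{1,S\}\le4\mathbb E^R\min\{1,S\}+56\mathcal E.$$

Let $S_W$ be the sum of variances in Lemma B.5. By (5) and Cauchy–Schwarz, $S\le2\sqrt{S_hS_W}+S_h$. Considering $S_h\le1$ and $S_h>1$ separately gives

$$\min\{1,S\}\le2\sqrt{\min\{1,S_h\}\,S_W}+\min\{1,S_h\}.$$

Take expectations, and apply Lemma B.5 and (13):

$$|(\hat\rho-\rho)(g)|\le C\big(\beta+\mathcal E+(v+\sigma)\sqrt{\mathcal E}\big).$$

**The penalty term.** Since $U$ is bounded, (22) and (13) give

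$$\hat\rho(|U|)\le2\rho(|U|)+C(\beta+\mathcal E).$$

**The regularizer term.** Its absolute value is at most $L_\zeta\hat\rho(|U|)+L_\zeta\hat\rho(|(\hat P-P)V|)$. The function $V$ is bounded and has bounded first and second derivatives, and $w$ is symmetric. Hence $|(R-P)V|\le C\sigma^2$ and $\operatorname{Var}_RV\le C(v+\sigma)^2$ everywhere. Also $h(s_\tau,a_\tau)\le2\min\{1,S_h\}$, so (22) gives $\hat\rho(h)\le60\mathcal E$. By (5),

$$\hat\rho(|(\hat P-P)V|)\le C\big(\sigma^2+\mathcal E+(v+\sigma)\sqrt{\mathcal E}\big).$$

**Conclusion.** Add the three bounds. We have $\sigma\sqrt{\mathcal E}\le\sigma^2+\mathcal E$, and (21) gives $v\sqrt{\mathcal E}\le C(v\sqrt H\varepsilon+\beta)$. Since $\sigma^2\le\beta\le1$, inequality (3) follows. □

### B.7 Proofs of Corollaries 3.5 and 3.6

For Corollary 3.5, the standard Girsanov bound for reverse diffusions [14, 15] states that

$$\mathrm{KL}\big(\mathrm{law}(X_{t_0})\,\|\,\mathrm{law}(Y_{T-t_0})\big)\le U_\varsigma(s,a)+\mathrm{KL}\big(\mathrm{law}(X_T)\,\|\,\mathcal N(0,I)\big).$$

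By convexity and the formula for Gaussian KL divergence, the last term is at most $e^{-2T}(d+\mathbb E|X_0|^2)$. The law of $e^{t_0}X_{t_0}$ is $P_\sigma$, with $\sigma^2=e^{2t_0}-1\le Ct_0$. Thus $\varepsilon^2\le\bar U$, and Theorem 3.4 applies.

For Corollary 3.6, two Gaussians with covariance $\sigma^2I$ and means $x,x'$ satisfy $D\le|x-x'|^2/(4\sigma^2)$. Convexity gives $\varepsilon^2\le e_2^2/(4\sigma^2)$. Substitute this and the stated $\sigma$ into (3). □

### B.8 Proof of Theorem 4.1

**Realizing a test function as an objective gap.** In each example, the distribution of the log-density of the sampled action does not depend on the state. Append one conditionally independent action coordinate $a_*$, which does not affect the dynamics and has density proportional to $e^{\vartheta(s)a_*}$. Take $Q=\log\pi$. Then $V=0$ and $r=\hat r=Q$, so (2) reads $\Delta\mathcal J=(\hat\rho-\rho)(Q+Q^2)$.

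The conditional mean of $Q+Q^2$ given $s$ is $\Upsilon(\vartheta(s))$ for a fixed smooth function $\Upsilon$. This function tends to infinity with $\vartheta$, because the entropy tends to $-\infty$. It is therefore a diffeomorphism on some interval. Given $\chi$ with $|\chi|\le1$ and bounded $C^2$ norm, choose $\vartheta=\Upsilon^{-1}(c_2+c_3\chi)$ for suitable absolute constants $c_2$ and $c_3>0$. Assumption 3.1 then holds, and

$$\Delta\mathcal J=c_3(\hat\rho-\rho)(\chi).\tag{23}$$

**Part (a).** Write $\varpi=3.14\ldots$. On $\mathcal X=\mathbb R^2$, with a logistic initial law and a uniform sign $\omega$, take

$$x'=x+\varpi a_1,\qquad y'=y+a_2+\tfrac14-\cos x+v\omega/2.$$

Assumption 3.2 holds with $k_0=1$. Let $a_2$ be uniform, and let $a_1$ independently have density $\frac12\big(1+\frac12\cos(x+\varpi a_1)\big)$. Put $\theta=H^{-1/2}$ and $\chi=\sin(\theta y)$.

The first model gives $\omega$ the mean $\varepsilon_0$ and adds $\mathcal N(0,\sigma^2I)$. By data processing, $\varepsilon\le\varepsilon_0$. The phases $x_t\bmod2\varpi$, $t\ge1$, are independent, with density proportional to $1+\frac\lambda2\cos x$. Here $\lambda=1$ in the true system and $\lambda=e^{-\sigma^2/2}$ in the model.

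The increments $y_{t+1}-y_t$, $t\ge1$, are therefore i.i.d. and independent of $y_1$. Their true mean is zero, and their model mean is

$$b=(1-e^{-\sigma^2/2})/4+v\varepsilon_0/2\asymp\sigma^2+v\varepsilon_0.$$

Let $\varphi$ and $\varphi_1$ be the characteristic functions at $\theta$ of an increment and of $y_1$. In $\varphi$, the model changes three independent factors, each of size $1+O(\theta)$:

- The phase factor changes by $(1-e^{-\sigma^2/2})(i\theta/4+O(\theta^2))$.
- The sign factor changes by $i\varepsilon_0\sin(\theta v/2)$.
- The Gaussian factor changes by $O(\theta^2\sigma^2)$.

In $\varphi_1$, only the last two factors change. Hence

$$\hat\varphi-\varphi=i\theta b(1+O(\theta)),\qquad \varphi_1=1+O(\theta),\qquad \hat\varphi_1-\varphi_1=O(\theta b).$$

Summing a geometric series gives

$$\rho(e^{i\theta y})=(1-\gamma)\mathbb Ee^{i\theta y_0}+\gamma\varphi_1/z,\qquad z=1+\gamma H(1-\varphi),$$

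and likewise for the model. The true increments are bounded and centered, so $z=z_0+O(\theta)$ for a real $z_0\in[1,C]$. Also $\hat z=z-i\sqrt Hb(1+O(\theta))$. It follows that

$$(\hat\rho-\rho)(e^{i\theta y})=\frac{i\sqrt Hb}{z_0^2}\big(1+O(\theta+\sqrt Hb)\big).$$

Taking imaginary parts and using (23) gives $|\Delta\mathcal J|\ge c\sqrt H(\sigma^2+v\varepsilon_0)$.

The second model follows $P_\sigma$, except that at each step it jumps with probability $p=\varepsilon_0^2/2$ to a point $s^\star$, where it stays. Since $s^\star$ is $\rho$-null, $\varepsilon\le\varepsilon_0$. The model occupancy of $s^\star$ is $\gamma p/(1-\gamma+\gamma p)\ge cH\varepsilon_0^2$. The two choices $\chi(s^\star)=\pm1$ give values of $\hat\rho(\chi)$ that differ by twice this mass. One of them has $|\Delta\mathcal J|\ge cH\varepsilon_0^2$. Whichever of the two models has the larger gap proves (a).

**Part (b).** Let $F$ be smooth and odd, with $F(s)=2s$ on $[-2,2]$, $F'\in[\frac12,2]$, and $F'=\frac12$ on $[3,\infty)$. Let $\psi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[-\frac32,\frac32]$ and zero outside $(-2,2)$. For $0\le\delta\le c$, set

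$$f_\delta(s,a)=F(s)+a+\delta\psi(s),\qquad \mathcal X=[-20,20].$$

Use uniform actions and a bump law on $[-1,1]$. Assumption 3.2 holds with $k_0=1$. Let $\chi$ rise smoothly from zero on $s\le-2$ to one on $s\ge2$.

The variable $Z=s_0+\sum_{j\ge0}2^{-j-1}a_j$ has a bounded continuous density that is positive at zero. Up to and including the first exit from $[-\frac32,\frac32]$, the recursion is linear and

$$|s_t+\delta-2^t(Z+\delta)|\le1.$$

So the exit has the sign of $Z+\delta$, and the probability of no exit by time $t$ is $O(2^{-t})$. Within two further steps $|s|\ge2$, and the state then stays in that half-line. Hence

$$\rho_\delta(|s|<2)\le C/H,\qquad \rho_\delta(\chi)=\Pr(Z>-\delta)+O(1/H).$$

The predictor $f_0$ has error zero for $f_0$ and error at most $C\delta/\sqrt H$ for $f_\delta$. Take $\delta=c\sqrt He_2$. Since $e_2\ge1/H$ and $H$ is large,

$$\rho_\delta(\chi)-\rho_0(\chi)\ge c\delta-C/H\ge c\sqrt He_2.$$

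For any fixed $\hat P$, the value $\hat\rho(\chi)$ is the same in both systems. Now (23) proves (b).

**Part (c).** Use the system $f_0$ and the same $\chi$. Off the grid $n^{-1}\mathbb Z$, let the predictor round $f_0(s,a)$ to the grid. On the grid, let it output a fixed $s^\star\in\{-2,2\}$. The grid is $\rho$-null, so the error is at most $1/n$. Every rollout is at $s^\star$ from time two onward. The two choices of $s^\star$ give values of $\hat\rho(\chi)$ that differ by $\gamma^2\ge1/4$, so one of them has $|\Delta\mathcal J|\ge c$.

**Part (d).** Take $\mathcal X=[-2,2]$ and a bump law on $[1,2]$. The true state is always positive. Let the model equal $P_\sigma$ for $s>0$ and move to $-1$ for $s\le0$. Then $\varepsilon=0$. Choose $\chi$ with values in $[0,1]$, equal to zero on $[0,\infty)$ and to one at $-1$.

Let $t=\lceil\log_2(2/\sigma)\rceil$. Under $P_\sigma$ and given $s_0$, the state $s_t$ is Gaussian with mean at most $\sigma$ and variance at least $\sigma^2$. With probability at least $c$, the model therefore reaches $(-\infty,0]$ by time $t$, and is at $-1$ from time $t+1$ onward. Since $\gamma\ge4^{-1/H}$ for $H\ge2$,

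$$(\hat\rho-\rho)(\chi)\ge c\gamma^{t+1}\ge c\sigma^{2/H}.$$

Equation (23) gives (d). □
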